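# Approximating a Path Subject to a Fixed Number of Additive QoS Constraints: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*— Quality-of-Service (QoS) routing asks for a source-destination path that is light under several additive measures at once. Consider a graph with $n$ vertices, $m$ edges and $K$ nonnegative real weights on each edge, where $K\ge2$ is a constant. Xue, Sen, Zhang, Tang and Thulasiraman proved that the largest of the $K$ path weights can be minimized within a factor of $1+\epsilon$, for $0<\epsilon<K$, in $O(m(\frac n\epsilon)^{K-1})$ time with unit-cost arithmetic. (1) We prove this theorem using one shortest path computation and one greedy search, analyzed by a single induction. The proof needs no rounded instance, exact pseudo-polynomial algorithm, approximate test or bisection. (2) The same search yields their second approximation scheme. When some $\mathcal H$-hop path meets all constraints, it meets them within a factor of $1+\epsilon$ in $O(m(\frac{\mathcal H}\epsilon)^{K-1})$ time, without their additive $n\log n$ term. (3) For $\epsilon\le1$, the shortest path computation in (1) can also be dropped, at the price of a logarithmic factor in time. All results hold for directed and undirected graphs.**

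Keywords: QoS routing, min-max shortest path, approximation schemes.

## I. Introduction

A route in a communication network is often judged by several quantities that add up along its links, such as cost and delay. The *multi-constrained path* (MCP) problem asks for a path that keeps each of $K$ such quantities within a budget. Since it is NP-hard already for $K=2$ [15], much work has gone into *fully polynomial time approximation schemes* (FPTASs).

For $K=2$, such schemes were given by Warburton [16], Hassin [9], and Lorenz and Raz [12]. Goel *et al.* [8] obtained a running time that depends on the hop count. For general $K$, Yuan [20] gave a table-based heuristic with running time $O(mn(\frac n\epsilon)^{K-1})$. Xue *et al.* [17] then proved the theorem that concerns us: the largest of the $K$ path weights can be minimized within a factor of $1+\epsilon$ in $O(m(\frac n\epsilon)^{K-1})$ time [17, Theorem 4.3]. Their proof estimates the optimum within a factor of $K$, sharpens the estimate by bisection with an approximate test, rounds the edge weights to positive integers, and solves the rounded instance exactly on an auxiliary acyclic graph.

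Aissi, Bazgan and Vanderpooten [1], [2] studied the same problem under the name *min-max shortest path*. Their scheme goes directly from a factor-$K$ estimate to a rounded instance, which is solved exactly. Arranged in this way, the proof in [17] loses its test and bisection and keeps its time bound. This is the simplest earlier proof known to us, and we use it as our benchmark. Later work has pursued other goals. Xue *et al.* [18] enforced one constraint exactly, and Holzmüller [10] simplified their algorithm for $K=2$, again by rounding and exact dynamic programming. Ashvinkumar [3] recently reached near-linear dependence on the size of the graph. His bound has a factor $\epsilon^{-(4K+1)}$, so it does not imply that of [17] for small $\epsilon$.

We show that the rounded instance and the exact algorithm can both be removed. Walks are examined roughly in order of their first weight and are classified roughly by their other $K-1$ weights. The first walk to arrive in a class is kept for good. This rule proves the main theorem of [17] and a slightly stronger form of its companion [17, Theorem 5.1]. The initial estimate is still used, although a slower variant does without it. Table I compares the proofs.

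The tools are classical. Keeping one partial solution per cell is the interval partitioning of Sahni [13]. It has been applied to multiobjective paths, on geometric grids, by Tsaggouris and Zaroliagis [14] and by Breugem *et al.* [4]. Chen *et al.* [5] discretized path weights instead of link weights. Our queue is that of Dial [6], and estimating the optimum by adding the weights goes back to Jaffe [11]. Our contribution is the observation that, in this scanning order, keeping first arrivals already attains the bound of [17].

**TABLE I. Ingredients of the proofs**

| proof | initial estimate | test and bisection | rounded instance | exact algorithm | time |
|---|---|---|---|---|---|
| Xue *et al.* [17] | yes | yes | yes | yes | $O(m(n/\epsilon)^{K-1})$ |
| [17] arranged as in [1], [2] | yes | no | yes | yes | $O(m(n/\epsilon)^{K-1})$ |
| Theorem 4.1 | yes | no | no | no | $O(m(n/\epsilon)^{K-1})$ |
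| Theorem 6.1 ($\epsilon\le1$) | no | no | no | no | $O(m(n/\epsilon)^{K-1}\log\frac{mn}\epsilon)$ |

Section II fixes the problems and notation. Section III presents the search, and Section IV completes the proof of the main theorem. Section V treats the hop-dependent scheme, Section VI gives the variant without an estimate, and Section VII concludes.

## II. Problems and Notation

The integer $K\ge2$ is fixed, and constants hidden by $O(\cdot)$ depend only on $K$. The network is a connected graph $G=(V,E)$ with $n$ vertices and $m\ge n-1$ edges. Each edge $e$ has real weights $\omega_1(e),\dots,\omega_K(e)\ge0$. The source $s$ and destination $t$ are distinct. If $G$ is directed, connectivity refers to the underlying undirected graph, and $t$ is assumed reachable from $s$.

As in [17], arithmetic operations, comparisons and floors take unit time. We assume $0<\epsilon\le K$, which covers the range $\epsilon<K$ assumed in [17, Section IV-B].

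A *walk* may repeat vertices, while a *path* may not. For a walk $p$, let $\omega_k(p)$ be the sum of $\omega_k$ over its edges, counted with multiplicity. Its *norm* is
$$\|p\|=\max_{1\le k\le K}\omega_k(p).$$
We write $pe$ for $p$ extended by the edge $e$. Erasing the cycles of a walk takes linear time and gives a path with the same ends and no larger weights. Let $\mathsf{OPT}$ be the least norm of an $s$–$t$ path.

Let $W>0$ be the common budget. (Unequal budgets reduce to this case by a change of units.) An $s$–$t$ path $p$ is *feasible* if $\|p\|\le W$. The two problems of [17] have the following approximation versions.

*Definition 2.1 (*SMCP*):* INSTANCE: $G,s,t,W$ and $\epsilon$. PROBLEM: find an $s$–$t$ path $p$ with $\|p\|\le(1+\epsilon)\,\mathsf{OPT}$.

*Definition 2.2 (*FMCP*):* INSTANCE: $G,s,t,W$ and $\epsilon$. PROBLEM: find an $s$–$t$ path $p$ with $\|p\|\le(1+\epsilon)\max\{W,\mathsf{OPT}\}$.

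Such a path is called a *$(1+\epsilon)$-approximation*. In the notation of [17], $\mathsf{OPT}=\zeta^{opt}W$ and $\max\{W,\mathsf{OPT}\}=\xi^{opt}W$.

## III. A First-Arrival Search

The search has two real parameters, a resolution $\Delta>0$ and a range $T\ge1$. For a walk $p$ from $s$ to $v$ with $\|p\|\le T\Delta$, let
$$z_k(p)=\lfloor\omega_k(p)/\Delta\rfloor\in\{0,\dots,\lfloor T\rfloor\}.$$
The *level* of $p$ is $z_1(p)$, and its *class* is $(v,z_2(p),\dots,z_K(p))$. A walk is stored as its last edge and vertex, its true weights, and a pointer to the walk that it extends.

> **Algorithm 1** $\mathsf{Search}(\Delta,T)$
>
> **Step_1** Create empty lists $L_0,\dots,L_{\lfloor T\rfloor}$ and a table of all classes, each unmarked. Put the zero-edge walk at $s$ into $L_0$.
>
> **Step_2** For $j=0,\dots,\lfloor T\rfloor$, repeat the following until $L_j$ is empty. Remove any walk $p$ from $L_j$. If its class is unmarked, then mark the class, *keep* $p$, and put every extension $pe$ with $\|pe\|\le T\Delta$ into $L_{z_1(pe)}$.
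>
> **Step_3** If no kept walk ends at $t$, report failure. Otherwise take one of least norm among those that do, erase its cycles, and return it.

*Theorem 3.1:* $\mathsf{Search}(\Delta,T)$ runs in $O(mT^{K-1})$ time. If $P$ is an $s$–$t$ path with $h$ edges and $\|P\|+h\Delta\le T\Delta$, then the search returns an $s$–$t$ path of norm at most $\|P\|+h\Delta$.

PROOF. Each vertex has at most $N=(T+1)^{K-1}$ classes, so at most $N$ kept walks end there. Hence at most $1+2mN$ walks are ever listed, each at constant cost. Setting up the table, scanning the lists and performing Step_3 take $O(nN)$ further time, since the prefixes of a kept walk are distinct kept walks. The total is $O(mT^{K-1})$.

Extending a walk never lowers its level. Therefore all listed walks are eventually removed, in nondecreasing order of level. Let $p$ be a listed walk, and let $q$ be the kept walk that marked its class (possibly $q=p$). Then $q$ ends where $p$ does, $z_1(q)\le z_1(p)$, and $z_k(q)=z_k(p)$ for $k\ge2$. Consequently
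$$\omega_k(q)\le\omega_k(p)+\Delta,\quad\forall\,1\le k\le K.\tag{1}$$

Write $P=e_1\cdots e_h$ and $P_i=e_1\cdots e_i$. We claim that for $0\le i\le h$, some kept walk $q_i$ ends where $P_i$ does and satisfies
$$\omega_k(q_i)\le\omega_k(P_i)+i\Delta,\quad\forall\,1\le k\le K.\tag{2}$$
Let $q_0$ be the zero-edge walk. Given $q_{i-1}$, the walk $p=q_{i-1}e_i$ has $\omega_k(p)\le\omega_k(P_i)+(i-1)\Delta$ for all $k$. Thus $\|p\|\le\|P\|+h\Delta\le T\Delta$, so $p$ is listed, and (1) supplies $q_i$. The kept walk $q_h$ ends at $t$ and has norm at most $\|P\|+h\Delta$. The returned path has no larger norm. □

## IV. An FPTAS for SMCP

It remains to choose $\Delta$, for which one ordinary shortest path suffices.

> **Algorithm 2** $\mathsf{Search\text{-}SMCP}$
>
> **Step_1** Find a shortest $s$–$t$ path under the edge lengths $\omega_1(e)+\dots+\omega_K(e)$, and let $\lambda$ be its length. If $\lambda=0$, return this path.
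>
> **Step_2** Set $\Delta:=\frac{\epsilon\lambda}{Kn}$ and $T:=\frac{Kn}\epsilon+n$. Return the path found by $\mathsf{Search}(\Delta,T)$.

*Theorem 4.1 (the main theorem of [17]):* For fixed $K\ge2$ and $0<\epsilon\le K$, Algorithm 2 returns a $(1+\epsilon)$-approximation to SMCP in $O(m(\frac n\epsilon)^{K-1})$ time.

PROOF. Every path satisfies $\|p\|\le\sum_k\omega_k(p)\le K\|p\|$, so $\mathsf{OPT}\le\lambda\le K\cdot\mathsf{OPT}$. If $\lambda=0$, the returned path is optimal. Otherwise, an optimal path has fewer than $n$ edges and $\mathsf{OPT}+n\Delta\le\lambda+n\Delta=T\Delta$. By Theorem 3.1, the search returns a path of norm at most
$$\mathsf{OPT}+n\Delta=\mathsf{OPT}+\epsilon\lambda/K\le(1+\epsilon)\,\mathsf{OPT}.$$
Step_1 takes $O(m+n^2)=O(mn)$ time by Dijkstra's algorithm [7], and Step_2 takes $O(mT^{K-1})$ time. Since $n\le T\le2Kn/\epsilon$, the time bound follows. □

This completes the proof of the main theorem. Dijkstra's algorithm is the only outside result used.

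We now compare it with the benchmark of Section I. Once the estimate is known, a proof by rounding has three things to establish. First, the optimal path remains light after rounding. Second, a dynamic program solves the rounded instance exactly. This needs a valid order of evaluation, which [17] secures by making the rounded weights positive and proving the auxiliary graph acyclic. Third, the rounded optimum is light under the original weights.

Here the induction (2) replaces the first task, and the other two do not arise. No kept walk is claimed to be optimal, and none is ever replaced. Every walk carries its true weights, so there is nothing to translate back. Zero-weight cycles need no special treatment, because a class is marked only once.

The scanning order also explains the running time. It controls the first weight, so only $K-1$ weights need a table. It also makes one pass sufficient, whereas the table-based methods of [14] and [20] pay an extra factor of $n$ for rounds of relaxation.

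## V. An FPTAS for FMCP

When a feasible path exists, the budget $W$ can serve as the scale. The hop count is unknown, and we guess it by doubling, as in [8] and [17].

> **Algorithm 3** $\mathsf{Search\text{-}FMCP}$
>
> **Step_1** For $H=1,2,4,\dots$ with $H<2n$, run $\mathsf{Search}(\frac{\epsilon W}H,\frac H\epsilon+H)$. As soon as a run returns a path, return that path and stop.
>
> **Step_2** Return the path found by Algorithm 2.

*Theorem 5.1:* For fixed $K\ge2$ and $0<\epsilon\le K$, Algorithm 3 returns a $(1+\epsilon)$-approximation to FMCP in $O(m(\frac n\epsilon)^{K-1})$ time. If some feasible path has $\mathcal H$ edges, the algorithm stops in Step_1 after $O(m(\frac{\mathcal H}\epsilon)^{K-1})$ time.

PROOF. Every run in Step_1 has $T\Delta=(1+\epsilon)W$, so any path it returns has norm at most $(1+\epsilon)W$. A path returned in Step_2 has norm at most $(1+\epsilon)\,\mathsf{OPT}$. The output is therefore correct in both cases.

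Since $T\le(K+1)H/\epsilon$, summing a geometric series shows that the runs up to a given $H$ take $O(m(\frac H\epsilon)^{K-1})$ time together. With Theorem 4.1, this gives the general bound.

Now let $P$ be feasible with $\mathcal H$ edges, and let $H$ be the power of two with $\mathcal H\le H<2\mathcal H$. For this value, $\|P\|+\mathcal H\Delta\le W+\epsilon W=T\Delta$. By Theorem 3.1, the algorithm stops at this run or earlier. □

The corresponding bound in [17, Theorem 5.1] is $O(n\log n+m(\frac{\mathcal H}\epsilon)^{K-1})$. Its first term disappears here because no shortest path is computed on a feasible instance.

## VI. An FPTAS Without an Initial Estimate

This section is not needed for Theorems 4.1 and 5.1. Algorithm 2 uses $\lambda$ because its classes have a fixed width. Classes defined by the *direction* of the weight vector need no scale. Keeping the nearest point in each narrow cone is an idea borrowed from Yao's geometric graphs [19].

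Let $M=\lceil2n/\epsilon\rceil$. The *direction* of a walk $p$ is the vector with entries $\lfloor M\omega_k(p)/\|p\|\rfloor$, $1\le k\le K$, or the zero vector if $\|p\|=0$. The class of a walk now consists of its last vertex and its direction.

> **Algorithm 4** $\mathsf{Direction\text{-}SMCP}$
>
> **Step_1** Put the zero-edge walk at $s$ into a binary heap keyed by norm. All classes are unmarked.
>
> **Step_2** While the heap is nonempty, remove a walk $p$ of least norm. If its class is unmarked, then mark the class, keep $p$, and insert all extensions $pe$.
>
> **Step_3** Take a kept $s$–$t$ walk of least norm, erase its cycles, and return it.

*Theorem 6.1:* For fixed $K\ge2$ and $0<\epsilon\le1$, Algorithm 4 returns a $(1+\epsilon)$-approximation to SMCP in $O(m(\frac n\epsilon)^{K-1}\log\frac{mn}\epsilon)$ time.

PROOF. The direction of a walk of positive norm has an entry equal to $M$, so there are at most $N=1+K(M+1)^{K-1}$ directions. At most $1+2mN$ walks enter the heap, each at cost $O(\log(mN))$. The remaining work is $O(nN)$, as before.

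Walks leave the heap in nondecreasing order of norm. So if $q$ marks the class of an inserted walk $p$, then $\|q\|\le\|p\|$. If $\|q\|>0$, equality of directions gives $\omega_k(q)/\|q\|\le\omega_k(p)/\|p\|+1/M$, and hence
$$\omega_k(q)\le\omega_k(p)+\|p\|/M,\quad\forall\,1\le k\le K.\tag{3}$$
If $\|q\|=0$, then (3) is trivial.

Let $P$ be an optimal path, with $h<n$ edges. For the analysis only, set $\Delta=2\|P\|/M$, so that $h\Delta\le\epsilon\|P\|\le\|P\|$. Repeat the induction that proved (2). Each walk $p=q_{i-1}e_i$ is inserted and has $\|p\|\le\|P\|+h\Delta\le2\|P\|$, so (3) implies (1) for this walk. The induction therefore yields a kept $s$–$t$ walk of norm at most $\|P\|+h\Delta\le(1+\epsilon)\,\mathsf{OPT}$. □

This bound exceeds that of Theorem 4.1 by a logarithmic factor. In return, $t$ is not used before Step_3, so one run keeps a $(1+\epsilon)$-approximate walk to every reachable destination.

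## VII. Conclusions

For any fixed $K\ge2$, both approximation schemes of [17] follow from a search that keeps the first walk in each class. Its running time comes from counting classes, and its accuracy comes from the fact that each edge of a comparison path adds at most $\Delta$ to the error. Classifying walks by direction removes the initial estimate as well. We leave open whether an equally simple search can avoid both the estimate and the logarithmic factor.
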